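\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dx}{\,\mathrm{d}x}

\title{Asymptotic Fair Division:\\ Two Chores Each, the Rest to the Cheapest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $m$ chores are divided among $n$ agents whose additive disutilities are drawn independently from a distribution on $[0,1]$ with density bounded above and away from zero.
Manurangsi and Suksompong proved that if $m \ge 2n$, then with high probability an envy-free allocation exists and can be found in polynomial time.
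We give a short, self-contained proof of this theorem that makes no case distinction on~$m$.
Each agent first receives two chores, and every remaining chore goes to the agent who minds it least.
The key observation is that the second step is likely to create almost no envy, however many chores it handles.
In the same model, our method also gives a one-paragraph proof that a proportional allocation is likely to exist when $m = \omega(1)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A group that shares out indivisible chores may hope for an allocation that is \emph{envy-free}, so that nobody would rather do another agent's chores, or at least \emph{proportional}, so that none of the $n$ agents bears more than $1/n$ of her disutility for all $m$ chores.
Neither can be guaranteed in the worst case.
Asymptotic fair division asks how large $m$ must be for such allocations to exist with high probability when preferences are random.

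This question was first studied for goods.
\citet{DickersonGoKa14} showed that giving each good to the agent who values it most is likely to be envy-free once $m = \Omega(n\log n)$.
\citet{ManurangsiSu20,ManurangsiSu21} found that, for independent utilities with a common density bounded above and away from zero, $m \ge 2n$ suffices if $n$ divides $m$, whereas the threshold has order $n\log n/\log\log n$ in general.
Later work allowed the distribution to vary across agents \citep{BaiGo22} or across goods \citep{KaleKuGa25}.
For chores, \citet{ManurangsiSu25} proved that divisibility is irrelevant: $m \ge 2n$ is enough for envy-freeness, and $m = \omega(1)$ is enough for proportionality.

Although divisibility is absent from their envy-freeness theorem, it is central to their proof, which to our knowledge is the only one available.
That proof uses three algorithms, chosen according to the size of $m$ and its remainder modulo $n$, and invokes the existence theorem of \citet{ManurangsiSu20} as a black box.
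In this paper, we show that one algorithm with a short analysis covers all $m \ge 2n$.

\subsection{Our Contributions}

We work in the model of \citet{ManurangsiSu25}: disutilities are additive and are drawn independently from a distribution $\cD$ that is \emph{PDF-bounded}, i.e., supported on $[0,1]$ with density between two positive constants $\alpha$ and $\beta$.
Our main contribution is a simpler proof of their Theorem~1.1, which we obtain in the following form.

\begin{theorem} \label{thm:ef}
Let $\cD$ be PDF-bounded and let $m \ge 2n$.
Then Algorithm~\ref{alg:main}, which runs in polynomial time, returns an envy-free allocation with probability $1 - O(\log^{16} n/n)$, where the hidden constant depends only on $\alpha$ and $\beta$.
In particular, such an allocation exists with high probability.
\end{theorem}

The algorithm needs no knowledge of $\cD$, and its analysis relies only on Hall's theorem, Markov's inequality, and the union bound.

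The same method yields their existence theorem for proportionality (Theorem~1.3 in their paper).
Here it suffices to use the \emph{cost-minimizing allocation}, in which every chore goes to the agent whose disutility for it is smallest.

\begin{theorem} \label{thm:prop}
Let $\cD$ be PDF-bounded.
There are constants $\rho \in (0,1)$ and $n_0$, depending only on $\cD$, such that for all $n \ge n_0$ and all $m\ge 1$, the cost-minimizing allocation is proportional with probability at least $1 - \frac32 m\rho^{m-1}$.
In particular, it is proportional with high probability if $m = \omega(1)$.
\end{theorem}

We do not revisit the two non-existence results of that paper.

\subsection{Overview of Proofs}
\label{sec:overview}

We first recall the earlier proof for envy-freeness.
When $m = \Omega(n\log n)$, it applies Chernoff bounds to the cost-minimizing allocation, following \citet{DickersonGoKa14}.
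When $m = rn$ is smaller, it cites \citet{ManurangsiSu20}, whose analysis in turn treats $r = 2$ and $r \ge 3$ separately.
In the remaining case, it allocates $\lfloor m/n\rfloor n$ chores by that result, shows that at least half of the agents prefer their own bundle by a certain gap, and matches the leftover chores to these agents using the Erd\H{o}s--R\'enyi matching theorem.

Our proof \textbf{(Theorem~\ref{thm:ef})} has two steps, which are the same for every $m$.
Let $\tau = \log^2 n/n$.
\begin{itemize}
\item \underline{Step I}:
We allocate the first $2n$ chores so that \emph{every} agent prefers her own bundle to all others by a gap of $\tau$.
To do so, we match each agent with two cheap chores while avoiding pairs that are also cheap for somebody else.
\item \underline{Step II}:
We use the cost-minimizing allocation for the other $m - 2n$ chores, and show that it creates envy less than $\tau$.
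\end{itemize}

The simplification comes from Step~II.
Consider the envy of agent $i$ toward agent $i'$ as the chores are handed out.
A chore that goes to $i$ raises it by only about $1/n$, while a chore that goes to $i'$, which is equally likely, typically lowers it by a constant.
Such a random walk is unlikely to end much above zero, whatever its length, and one exponential moment shows this.
The device is the one behind Lundberg's inequality in ruin theory \citep{AsmussenAl10}.
Thus the cost-minimizing rule, previously used only for $m = \Omega(n\log n)$, takes care of large $m$, of $r \ge 3$, and of the remainder modulo $n$ all at once.\footnote{For goods with i.i.d.\ values arriving online, \citet{HalpernPsVe25} obtained an envy bound that does not grow with the number of items, using a different, two-phase algorithm.}

Step~I is not a new idea.
It is a condensed version of the $r = 2$ argument of \citet{ManurangsiSu20}, which combines the scarcity of overlapping $4$-cycles with the local resilience of matchings \citep{SudakovVu08}.
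We replace their iterative pruning by the deletion of all edges on $4$-cycles, which gives the gap for free, and we prove the step in full.
The idea of spending a gap on further chores is due to \citet{ManurangsiSu25}.

For proportionality \textbf{(Theorem~\ref{thm:prop})}, the earlier proof again has three cases, one of which relies on the envy-freeness theorem.
We instead apply the exponential moment of Step~II to the difference between an agent's disutility and her proportional share.

\section{Preliminaries}
\label{sec:prelim}

The agents form the set $N = \{1,\dots,n\}$, where $n \ge 2$, and the chores form the set $M = \{1,\dots,m\}$.
Agent $i$ has disutility $d_i(j)$ for chore $j$ and $d_i(S) = \sum_{j\in S} d_i(j)$ for a set $S$ of chores.
An \emph{allocation} of a set of chores is a partition $(A_1,\dots,A_n)$ of that set into possibly empty bundles; the set is $M$ unless stated otherwise.
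An allocation is \emph{envy-free} if $d_i(A_i) \le d_i(A_{i'})$ for all $i,i' \in N$, and \emph{proportional} if $d_i(A_i) \le d_i(M)/n$ for all $i \in N$.

The $nm$ values $d_i(j)$ are independent samples from a fixed distribution $\cD$ on $[0,1]$ whose density lies in $[\alpha,\beta]$ throughout $[0,1]$, where $\alpha > 0$.
Hence,
\begin{equation} \label{eq:cdf}
\alpha x \le \Pr[d_i(j) \le x] \le \beta x \qquad \text{for all } x \in [0,1].
\end{equation}
Logarithms are natural, and ``with high probability'' means with probability tending to $1$ as $n \to \infty$.
Constants in asymptotic notation depend only on $\alpha$ and $\beta$.
We set
\[
\tau := \frac{\log^2 n}{n} \qquad\text{and}\qquad \lambda := \frac{\alpha n}{3}.
\]

\subsection{An Exponential Moment}

Let $w(j)$ be the agent with the smallest disutility for chore $j$.
This agent is unique with probability $1$, and is uniformly distributed over $N$.
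The cost-minimizing allocation gives each chore $j$ to $w(j)$.
Both theorems use the following estimate.

\begin{lemma} \label{lem:moment}
For all $i \in N$ and $j \in M$, we have $\E\big[e^{\lambda d_i(j)} \cdot \ind[w(j) = i]\big] \le \frac{3}{2n}$.
\end{lemma}

\begin{proof}
By symmetry, the expectation equals $\E[e^{\lambda W}]/n$, where $W := \min_{i' \in N} d_{i'}(j)$.
By \eqref{eq:cdf}, we have $\Pr[W > x] \le e^{-\alpha n x} = e^{-3\lambda x}$ for all $x \ge 0$.
Therefore,
\[
\E[e^{\lambda W}] = 1 + \int_0^\infty \lambda e^{\lambda x}\Pr[W > x]\dx \le 1 + \int_0^\infty \lambda e^{-2\lambda x}\dx = \frac32. \qedhere
\]
\end{proof}

\subsection{Matchings}

We use Hall's theorem in the following standard form.

\begin{lemma}[\citet{Hall35}] \label{lem:hall}
If a bipartite graph with $n$ vertices on each side has no perfect matching, then there are a set $S$ of left vertices and a set $T$ of right vertices such that $|S| + |T| = n+1$ and no edge joins $S$ to $T$.
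\end{lemma}

\section{Envy-Freeness}
\label{sec:ef}

In this section, we prove Theorem~\ref{thm:ef} by analyzing Algorithm~\ref{alg:main}.
The algorithm runs in polynomial time, since the $4$-cycles of $H$ can be listed in $O(n^4)$ steps and bipartite matching takes polynomial time.

\begin{algorithm}[ht]
\caption{Two Chores Each, the Rest to the Cheapest}
\label{alg:main}
\begin{algorithmic}[1]
\State $M^1 \gets \{1,\dots,n\}$ and $M^2 \gets \{n+1,\dots,2n\}$
\State $H \gets$ the bipartite graph joining $i \in N$ to $j \in M^1 \cup M^2$ whenever $d_i(j) \le 3\tau$
\State $G \gets$ the subgraph of $H$ formed by the edges $(i,j)$ that have $d_i(j) \le \tau$ and lie on no $4$-cycle of $H$
\State Find in $G$ a perfect matching between $N$ and $M^1$, and one between $N$ and $M^2$
\If{either matching does not exist}
\State \Return NULL
\EndIf
\State $B_i \gets$ the two chores matched to $i$, for each $i \in N$
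\State $C_i \gets \{j \in M \mid j > 2n \text{ and } w(j) = i\}$, for each $i \in N$
\State \Return $(B_1 \cup C_1, \dots, B_n \cup C_n)$
\end{algorithmic}
\end{algorithm}

\subsection{Two Chores Each}

We begin by showing that the two matchings are likely to exist.

\begin{lemma} \label{lem:matchings}
Algorithm~\ref{alg:main} returns NULL with probability $O(\log^{16} n/n)$.
\end{lemma}

\begin{proof}
Assume that $n$ is large, so that $3\beta\tau \le 1$.
Two distinct $4$-cycles with a common vertex form a connected graph that has $v \le 7$ vertices and more than one cycle, and hence at least $v+1$ edges.
Each edge appears in $H$ independently with probability at most $3\beta\tau$.
By the union bound, the probability that some vertex lies on two $4$-cycles of $H$ is therefore at most
\[
\sum_{v \le 7} O(n^v)\cdot(3\beta\tau)^{v+1} = O(n^7\tau^8) = O\left(\frac{\log^{16} n}{n}\right).
\]

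Suppose now that no vertex lies on two $4$-cycles of $H$, but that $G$ has no perfect matching between $N$ and $M^1$.
Take $S \subseteq N$ and $T \subseteq M^1$ as in Lemma~\ref{lem:hall}, and let $s := \min\{|S|,|T|\} \ge 1$.
Let $Y_{S,T}$ count the pairs $(i,j) \in S\times T$ with $d_i(j) \le \tau$.
None of these pairs is an edge of $G$, so each is an edge on a $4$-cycle of $H$.
Every vertex meets at most two such edges, and so $Y_{S,T} \le 2s$.

On the other hand, for any \emph{fixed} $S$ and $T$ of sizes $s$ and $n+1-s$ in some order, $Y_{S,T}$ is a sum of at least $sn/2$ independent indicators, each with mean at least $\alpha\tau$.
Markov's inequality gives
\[
\Pr[Y_{S,T} \le 2s] \le 4^s\cdot\E\big[2^{-Y_{S,T}}\big] \le 4^s\left(1 - \frac{\alpha\tau}{2}\right)^{sn/2} \le \left(4e^{-\alpha n\tau/4}\right)^s.
\]
For each $s$, there are at most $2\binom{n}{s}\binom{n}{s-1} \le n^{2s}$ choices of $(S,T)$.
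Since $n\tau = \log^2 n$, the situation in the previous paragraph has probability at most
\[
\sum_{s \ge 1}\left(4n^2 e^{-\alpha(\log^2 n)/4}\right)^s = n^{-\omega(1)}.
\]
The same bound applies to $M^2$.
\end{proof}

\subsection{The Rest to the Cheapest}

Next, we bound the envy created by the remaining chores.
Note that the bound does not involve $m$.

\begin{lemma} \label{lem:rest}
Let $n \ge 1 + 6\beta/\alpha$, and let $(C_1,\dots,C_n)$ be the cost-minimizing allocation of the chores $j > 2n$.
Then $\Pr[d_i(C_i) - d_i(C_{i'}) \ge \tau] \le e^{-\lambda\tau}$ for all distinct $i,i' \in N$.
\end{lemma}

\begin{proof}
We have $d_i(C_i) - d_i(C_{i'}) = \sum_{j > 2n} Z_j$, where the variables
\[
Z_j := d_i(j)\cdot\big(\ind[w(j) = i] - \ind[w(j) = i']\big)
\]
are independent.
If $w(j) = i'$, then $i'$ has the smallest disutility for $j$ among the agents other than $i$.
The latter event has probability $1/(n-1)$ and is independent of $d_i(j)$.
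Hence,
\[
\E\big[e^{-\lambda d_i(j)}\cdot\ind[w(j) = i']\big] \le \frac{1}{n-1}\int_0^\infty \beta e^{-\lambda x}\dx = \frac{3\beta}{\alpha n(n-1)} \le \frac{1}{2n}.
\]
Splitting according to whether $w(j)$ is $i$, $i'$, or another agent, and using Lemma~\ref{lem:moment}, we obtain
\[
\E[e^{\lambda Z_j}] \le \frac{3}{2n} + \frac{1}{2n} + \frac{n-2}{n} = 1.
\]
By independence, $\E[\exp(\lambda\sum_{j > 2n} Z_j)] \le 1$, and Markov's inequality finishes the proof.
\end{proof}

It remains to combine the two steps.

\begin{proof}[Proof of Theorem~\ref{thm:ef}]
We have $n^2e^{-\lambda\tau} = n^2e^{-\alpha(\log^2 n)/3} = n^{-\omega(1)}$.
By Lemmas~\ref{lem:matchings} and~\ref{lem:rest} and the union bound, with probability $1 - O(\log^{16} n/n)$ the algorithm returns an allocation and $d_i(C_i) < d_i(C_{i'}) + \tau$ for all distinct $i,i' \in N$.
Suppose that this happens, and fix distinct $i,i' \in N$.

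By the definition of $G$, we have $d_i(B_i) \le 2\tau$.
Moreover, $d_i(B_{i'}) > 3\tau$: otherwise $i$, $i'$, and the two chores in $B_{i'}$ would form a $4$-cycle of $H$ that contains edges of $G$.
It follows that
\[
d_i(B_i \cup C_i) < 2\tau + d_i(C_{i'}) + \tau < d_i(B_{i'} \cup C_{i'}),
\]
so $i$ does not envy $i'$.
\end{proof}

\section{Proportionality}
\label{sec:prop}

For proportionality, Lemma~\ref{lem:moment} is all that we need.

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
Let $(A_1,\dots,A_n)$ be the cost-minimizing allocation of $M$, and fix $i \in N$.
Then $d_i(A_i) - d_i(M)/n = \sum_{j \in M} X_j$, where the variables $X_j := d_i(j)\cdot(\ind[w(j) = i] - 1/n)$ are independent.
Let $\theta := \E_{X \sim \cD}[e^{-\alpha X/3}] < 1$ and $\rho := (1+\theta)/2$.
We have $\lambda X_j \le \lambda d_i(j)$ if $w(j) = i$, and $\lambda X_j = -\alpha d_i(j)/3$ otherwise.
Thus, for $n \ge n_0 := 3/(1-\theta)$, Lemma~\ref{lem:moment} gives
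\[
\E\big[e^{\lambda X_j}\cdot\ind[w(j) = i]\big] \le \frac{3}{2n}
\qquad\text{and}\qquad
\E[e^{\lambda X_j}] \le \frac{3}{2n} + \theta \le \rho.
\]
If $d_i(A_i) > d_i(M)/n$, then $A_i$ is nonempty and $\sum_j X_j > 0$, so $|A_i|\cdot\exp(\lambda\sum_j X_j) \ge 1$.
Writing $|A_i| = \sum_j \ind[w(j) = i]$ and applying Markov's inequality, we get
\[
\Pr\left[d_i(A_i) > \frac{d_i(M)}{n}\right]
\le \sum_{j \in M}\E\big[e^{\lambda X_j}\cdot\ind[w(j) = i]\big]\prod_{j' \ne j}\E[e^{\lambda X_{j'}}]
\le \frac{3m}{2n}\cdot\rho^{m-1}.
\]
The theorem follows from the union bound over the $n$ agents.
\end{proof}

\section{Discussion}

We have derived both existence theorems of \citet{ManurangsiSu25} from one exponential moment, together with a matching argument on $2n$ chores in the case of envy-freeness.
The proof also locates the difference between goods and chores.
Step~I has an analogue for goods, but Step~II does not: a single extra good typically raises the other agents' envy by a constant, whereas an extra chore raises only its recipient's envy, and only by about $1/n$.

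Theorem~\ref{thm:prop} gives slightly more than existence.
Its allocation minimizes the total disutility and is therefore Pareto-optimal.
Moreover, its failure probability decays exponentially in $m$.
When $m \le n/(2\beta)$, this is optimal up to the constant in the exponent, since with probability at least $e^{-2\beta m}$ no allocation is proportional \citep[Theorem~1.4]{ManurangsiSu25}.

Algorithm~\ref{alg:main} also remains envy-free with high probability for $m \ge 2n$ if the independent values $d_i(j)$ have different distributions, provided that all densities lie in the same interval $[\alpha,\beta]$ on $[0,1]$.
Indeed, Lemma~\ref{lem:matchings} uses only independence and \eqref{eq:cdf}.
In the proof of Lemma~\ref{lem:rest}, take $\lambda = n/\sqrt{\log n}$ instead, and replace symmetry by the estimates
\begin{align*}
\E\big[(e^{\lambda d_i(j)} - 1)\cdot\ind[w(j) = i]\big] &\le \int_0^\infty \beta(e^{\lambda x} - 1)e^{-\alpha(n-1)x}\dx = o(1/n), \\
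\E\big[e^{-\lambda d_i(j)}\cdot\ind[w(j) = i']\big] &\le \frac{\beta}{\lambda}\int_0^\infty \beta e^{-\alpha(n-2)x}\dx = o(1/n), \\
\Pr[w(j) = i'] &\ge \int_0^{1/\beta}\alpha(1-\beta x)^{n-1}\dx = \frac{\alpha}{\beta n}.
\end{align*}
Since $\E[e^{\lambda Z_j}] - 1$ is the sum of the first two quantities minus the third, it is negative for large $n$.
As $n^2e^{-\lambda\tau}$ is still $n^{-\omega(1)}$, the rest of the proof is unchanged.

Finally, our argument does not settle the question of \citet{ManurangsiSu25} of whether the factor $2$ in Theorem~\ref{thm:ef} can be lowered.
With fewer than $2n$ chores, some agent receives at most one chore, so Step~I would need a different idea.

\end{document}
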